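# Optimal test of state dependence for scalar diffusions plus noise under irregular time-varying volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the state dependence of a diffusion coefficient can be separated from an unknown exogenous volatility factor which has no smoothness in time. The process is scalar. It is observed with step $h_n$, with or without symmetric i.i.d. noise having all moments, over a horizon which is fixed or grows more slowly than every power of $1/h_n$. The factor only has to stay between slowly diverging bounds and to have relative entropy at most $\kappa$ on intervals which are not too short.

For log-linear state dependence we construct an estimator and a Wald-type statistic which is asymptotically chi-squared, uniformly over this class. Without noise the estimator attains the information $\log^2(1/h_n)\,\Gamma_n/(2\pi^2\kappa)$, where $\Gamma_n$ is the quadratic covariation of the regressors. With noise it attains one quarter of this value. We prove that both values are exactly minimax if the regressors are non-degenerate, the noise has finite Fisher information, and the drift is mean-reverting when the horizon diverges. Thus noise leaves the rate unchanged and exactly doubles the error. In the ergodic case the test has maximin local power. The main tool is a sharp entropy inequality for a nonlinear Hilbert transform.

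## 1 Introduction

We consider a one-dimensional process which solves
$$
dX_t=b(t,X_t)\,dt+\sigma_t\,a(X_t)\,dw_t,\qquad X_0=x_0 .
$$
Here $w$ is a Wiener process, $x_0\in\mathbf R$, $b$ is an unknown drift, $a=e^{\gamma/2}$, and $\sigma$ is an unknown positive measurable function of time. A random $\sigma$ which is independent of all other randomness is covered by conditioning. Our main model is $\gamma=\alpha^Tg$, with a known function $g:\mathbf R\to\mathbf R^m$ and an unknown parameter $\alpha$.

The observations are
$$
Y_{ih_n}=X_{ih_n}+\Lambda^{1/2}\varepsilon_{ih_n},\qquad i=0,\dots,n,
$$
where $h_n\to0$, $T_n:=nh_n\ge1$, $\Lambda\ge0$ is fixed, and the $\varepsilon_{ih_n}$ are i.i.d.

For constant $\sigma$, Nakakita and Uchida (2018) construct likelihood-ratio-type, Rao-type and Wald-type tests from local means, building on Kitagawa and Uchida (2014) and Nakakita and Uchida (2017). Their main application asks whether the diffusion coefficient of wind velocity depends on the state. The intensity of turbulence, however, also changes with time. The classical model of Kolmogorov (1962) and Oboukhov (1962) describes it as log-normal, with fluctuations on a wide range of scales. Quadratic variation reveals only the product $\sigma_t^2a(X_t)^2$. It is therefore unclear whether state dependence can be established, with controlled errors, unless $\sigma$ is assumed to be regular.

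Existing methods restrict the time dependence. It is parametric in the null hypotheses of Vetter and Dette (2012) and in the optimal tests of Ogihara and Ueno (2025). It repeats from day to day in the null hypothesis of Christensen et al. (2018), and it is smooth in Fan et al. (2003) and Koo and Linton (2012). In Kotekal and Kundu (2023) and Brutsche and Riepl (2026), time variation is the alternative rather than a nuisance.

The closest works concern the leverage effect (Wang and Mykland, 2014; Aït-Sahalia et al., 2017). They correlate increments of $X$ with changes of its estimated variance, and we use the same principle. They assume that the variance is a semimartingale, and obtain the rate $n^{1/4}$ without noise and $n^{1/8}$ with noise. Noise likewise halves the exponent when the volatility itself is estimated (Gloter and Jacod, 2001; Reiß, 2011). We know of no earlier result on uniform inference, or on information bounds, when $\sigma$ has no modulus of continuity.

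We solve this problem, including the constant, for horizons with $\log T_n=o(\log(1/h_n))$ and for a class of factors defined by an entropy bound $\kappa$ and a slowly diverging range. Under the assumptions of Section 2, the minimax information for $\alpha$ is
$$
\frac{\nu^2\log^2(1/h_n)}{2\pi^2\kappa}\int_0^{T_n}g'(X_t)g'(X_t)^T\,d[X]_t,
\qquad
\nu=\begin{cases}1,&\Lambda=0,\\ 1/2,&\Lambda>0.\end{cases}
$$
When the integral is of order $T_n$, the optimal rate is $\sqrt{T_n}\log(1/h_n)$. The price of noise is a factor of two, whatever its variance. Our procedure needs neither $\kappa$ nor the drift. The least favourable factor is log-normal of Kolmogorov–Oboukhov type, with intermittency coefficient of order $1/\log(1/h_n)$.

The reason for the logarithm is as follows. State dependence leaves a signal of the same size on every observable time scale. An exogenous factor can disturb any one scale, but its entropy has to be shared among all of them. Noise hides the scales between $h_n$ and $h_n^{1/2}$, which are half of the total on a logarithmic axis.

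The paper is organised as follows. Section 2 gives notation and assumptions. Section 3 constructs the statistics and states the theorems. Section 4 treats an example, Section 5 concludes, and Section 6 contains the proofs.

## 2 Notation and assumption

We use the following notation, and usually drop the index $n$.

1. $u^{\otimes2}:=uu^T$. Symmetric matrices are compared in the positive semi-definite order. $u_n\ll v_n$ means $u_n/v_n\to0$.
2. $C$ and $c$ are generic positive constants. They may depend on the fixed quantities in the assumptions.
3. For a positive function $v$ on an interval $I$,
$$
Q_I[v]:=\int_Iv\,dt,\qquad \mathrm{Ent}_I[v]:=\int_Iv\log\frac{|I|\,v}{Q_I[v]}\,dt .
$$
4. $P_y(t):=y/\{\pi(t^2+y^2)\}$ and $P_y':=\partial_tP_y$. The symbol $*$ denotes convolution on $\mathbf R$. Note that $|P_y'|\le P_y/y$.
5. With $\nu$ as in Section 1,
$$
\Gamma_n:=\int_0^{T}g'(X_t)^{\otimes2}d[X]_t,\qquad
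\mathcal I_n:=\frac{\nu^2\log^2(1/h)}{2\pi^2\kappa}\,\Gamma_n .
$$
6. We fix a level $q\in(0,1)$. The upper $q$-point of $\chi^2_m$ is $\chi_m^2(q)$. The probability that a $\chi_m^2$ variable with non-centrality $\lambda$ exceeds this point is $\Pi(\lambda)$, and $\Pi(\infty):=1$.

Throughout, $g$ is of class $C^2$, and $g,g',g''$ are bounded. Our assumptions are as follows.

**(AT)** There are numbers $K=K_n$ and integers $\rho=\rho_n$ such that $1\le T\le K$ and
$$
\sqrt{\log(1/h)}\ll\log K\ll\log\rho\ll\log(1/h).
$$

**(A1)** $\gamma$ is of class $C^2$, and $|\gamma|,|\gamma'|,|\gamma''|\le C_0$.

**(A2)** $|b(t,x)-b(s,x')|\le C_0(|t-s|^{1/2}+|x-x'|)$, $|b(t,0)|\le C_0$, and $x\,b(t,x)\le C_0(1+|x|)$.

**(A3)** The noise is independent of $w$. It is symmetric, and has unit variance and moments of all orders.

**(A4)** For a fixed $\kappa>0$, $\sigma$ belongs to the class $\mathcal S_n(\kappa)$ of measurable functions such that $K^{-1}\le\sigma^2\le K$ and
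$$
\mathrm{Ent}_I[\sigma^2]\le\kappa\,Q_I[\sigma^2]\quad\text{for all intervals }I\subset[0,T]\text{ with }|I|\ge1/\rho .
$$

**(A5)** $\gamma=\alpha^Tg$ with $\alpha\in\Theta$, where $\Theta\subset\mathbf R^m$ is a bounded open set containing $0$.

The next conditions are used only for the lower bounds.

**(R1)** For each $u\ne0$, the set $\{x:u^Tg'(x)=0\}$ has Lebesgue measure zero.

**(R2)** If $\Lambda>0$, the noise has an absolutely continuous density with finite Fisher information for location.

**(R3)** Either $T_n$ is bounded, or $x\,b(t,x)\le C_0-x^2/C_0$.

*Remark.* Sequences as in (AT) exist exactly when $\log T=o(\log(1/h))$. Every measurable $\sigma$ with $c_1\le\sigma^2\le e^\kappa c_1$, for a constant $c_1>0$, satisfies (A4) for large $n$. It may depend on $n$ and be discontinuous everywhere.

## 3 Theorems and composition of the test

We use the time scales
$$
p:=\lceil\rho h^{\nu-1}\rceil,\quad \Delta:=ph,\quad D:=\rho\Delta,\quad y_0:=\rho D,\quad \eta:=D\lceil1/(\rho D)\rceil,\quad L:=\log(\eta/y_0).
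$$
By (AT), $\eta\sim1/\rho$ and $L\sim\nu\log(1/h)$.

### 3.1 A nonlinear Hilbert transform

Functions on $[0,\eta)$ are extended periodically. For $v\ge0$ and $s\in[0,\eta)$, define
$$
A[v](s):=2\int_{y_0}^{\eta}\big(P_y'*\log(P_y*v)\big)(s)\,dy,\qquad
\dot A[v](s):=2\int_{y_0}^{\eta}\Big(P_y'*\frac{P_y*(v1_{[s,\eta)})}{P_y*v}\Big)(s)\,dy,
$$
$$
R[v]:=\int_0^\eta A[v]^2\,v\,ds,\qquad B[v]:=\int_0^\eta\dot A[v]\,v\,ds .
$$
All four are set to zero if $v=0$. We write $Q$ and $\mathrm{Ent}$ without subscript when $I=[0,\eta)$.

For nearly constant $v$, the function $A[v]$ is approximately a truncated Hilbert transform of $\log v$, up to sign. The number $\dot A[v](s)$ is the response of $A[v](s)$ to a small increase of $\log v$ after time $s$. Neither changes when $v$ is multiplied by a constant.

**Theorem 1.** *Let $v$ be measurable and bounded away from zero and infinity.*

1. $|A[v]|\le2L$, $|\dot A[v]|\le 2L$, *and* $\int_0^\eta A[v]\,ds=\int_0^\eta A[v]\,v\,ds=0$.
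2. $R[v]\le2\,\mathrm{Ent}[v]$.
3. *As $L\to\infty$, we have $B[v]=(1+o(1))\,L\,Q[v]/\pi$, uniformly over all such $v$ with $\mathrm{Ent}[v]\le\kappa Q[v]$.*

### 3.2 Wald-type test

Divide the observation period into *windows* $[s_k,s_k+\eta)$, where $s_k=k\eta$ and $0\le k<\lfloor T/\eta\rfloor$. Divide each window into *bins* of length $D$. As in Jacod et al. (2009), we use overlapping local means
$$
\bar Y_i:=\frac1p\sum_{r=0}^{p-1}Y_{(i+r)h}.
$$
If bin $j$ of window $k$ begins at time $i_0h=s_k+jD$, put
$$
\hat\delta_{k,j}:=\bar Y_{i_0+(\rho-1)p}-\bar Y_{i_0},\qquad
\hat v_{k,j}:=\frac{3p}{(2p^2+1)D}\sum_{i=i_0}^{i_0+(\rho-2)p}(\bar Y_{i+p}-\bar Y_i)^2 .
$$
Let $\hat v_k$ be the function on $[0,\eta)$ which equals $\hat v_{k,j}$ on $[jD,(j+1)D)$. Let $\hat X_k:=\bar Y_{s_k/h}$ and
$$
U_k:=\sum_{0\le j<\eta/D}A[\hat v_k](jD)\,\hat\delta_{k,j}.
$$
With $e_n:=\rho^{-1/8}$ and an independent $\mathbf N_0\sim N(0,I_m)$, define
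$$
\hat U:=\sum_kg'(\hat X_k)U_k+e_n\mathbf N_0,
$$
$$
\hat B:=\sum_kg'(\hat X_k)^{\otimes2}B[\hat v_k]+L^2e_n^2I_m,\qquad
\hat R:=\sum_kg'(\hat X_k)^{\otimes2}R[\hat v_k]+e_n^2I_m .
$$
The vanishing terms in $e_n$ prevent degeneracy, which occurs for example when $\sigma$ is constant. The estimator and the test statistic are
$$
\hat\alpha_n:=\hat B^{-1}\hat U,\qquad
\mathcal W_n(\alpha):=(\hat U-\hat B\alpha)^T\hat R^{-1}(\hat U-\hat B\alpha),
$$
with $\hat\alpha_n:=0$ if $\hat B$ is singular. For the problem
$$
H_0:\ \alpha=0,\qquad H_1:\ \text{not }H_0,
$$
we reject $H_0$ when $\mathcal W_n(0)>\chi_m^2(q)$.

The first statistical result needs no parametric model.

**Theorem 2.** *Assume (AT) and (A1)–(A4). For every bounded Lipschitz function $\psi$, uniformly in $(\gamma,b,\sigma)$,*
$$
\frac\pi L\sum_k\psi(\hat X_k)U_k=\int_0^T\psi(X_t)\gamma'(X_t)\,d[X]_t+o_P(1+[X]_T).
$$
*If $T,\gamma,b,\sigma$ do not depend on $n$, then $\mathcal W_n(0)\to\infty$ in probability on the event $\{\int_0^T(g'\gamma')(X_t)\,d[X]_t\neq0\}$.*

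**Theorem 3.** *Assume (AT) and (A1)–(A5). At the true parameter,*
$$
\mathcal W_n(\alpha)\overset{\mathcal L}{\to}\chi_m^2,
$$
*uniformly in $(\alpha,b,\sigma)$. In particular, the test has asymptotic size $q$ uniformly over $\mathcal S_n(\kappa)$.*

**Theorem 4.** *Assume (AT) and (A1)–(A5).*

1. *For every $r>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\alpha\in\Theta,\ \sigma\in\mathcal S_n(\kappa)}
P_{\alpha,\sigma}\big(|\mathcal I_n^{1/2}(\hat\alpha_n-\alpha)|^2\le r\big)\ge P(\chi_m^2\le r).
$$
2. *If $\alpha_n^T\mathcal I_n\alpha_n\to\lambda\in[0,\infty]$ in probability under $(\alpha_n,\sigma_n)$, the lower limit of the power of the test is at least $\Pi(\lambda)$.*

### 3.3 Optimality

Neither part of Theorem 4 can be improved, even when the drift and the noise law are known.

**Theorem 5.** *Assume (AT), (A1)–(A5) and (R1)–(R3). For every sequence of estimators $\tilde\alpha_n$, possibly randomised, and every $r>0$,*
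$$
\limsup_{n\to\infty}\ \inf_{\alpha\in\Theta,\ \sigma\in\mathcal S_n(\kappa)}
P_{\alpha,\sigma}\big(|\mathcal I_n^{1/2}(\tilde\alpha_n-\alpha)|^2\le r\big)\le P(\chi_m^2\le r).
$$

**Theorem 6.** *In addition to the assumptions of Theorem 5, let $T_n\to\infty$ and let $b$ be independent of $t$. Let $\varphi_n$ be tests such that*
$$
\limsup_n\sup_{\sigma\in\mathcal S_n(\kappa)}\mathbf E_{0,\sigma}[\varphi_n]\le q .
$$
*For every $\lambda\in(0,\infty)$ there are $\alpha_n\in\Theta$ and $\sigma_n\in\mathcal S_n(\kappa)$ under which $\alpha_n^T\mathcal I_n\alpha_n\to\lambda$ in probability and*
$$
\limsup_n\mathbf E_{\alpha_n,\sigma_n}[\varphi_n]\le\Pi(\lambda).
$$

*Remark.* The noise enters $\mathcal I_n$ only through $\nu^2$. Theorems 4 and 5 therefore show that every fixed noise satisfying (A3) and (R2) multiplies the minimax error by exactly two.

## 4 Example

Insert a factor $\sigma_t$ in the one-dimensional model of Nakakita and Uchida (2018, Section 4.1):
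$$
dX_t=(\beta_1X_t+\beta_2)\,dt+\sigma_t\Big(\theta_1+\frac{\theta_2X_t^2}{1+X_t^2}\Big)dw_t ,
$$
where $\beta_1\le0$, $\theta_1>0$ and $\theta_1+\theta_2>0$. Let $T$ be fixed, and let $\sigma$ be any measurable function bounded away from zero and infinity. Take $g(x)=x^2/(1+x^2)$.

If $\theta_2=0$, the constant $\theta_1$ is absorbed in $\sigma$, and the rejection probability tends to $q$ by Theorem 3. If $\theta_2\ne0$, then $g'\gamma'=2\theta_2(g')^2/a$ has constant sign and vanishes only at $0$. The power then tends to one by Theorem 2, although the model is not log-linear.

## 5 Conclusion

State dependence can be tested with uniform error control even if an exogenous volatility factor has no smoothness. Over the class (A4), the attainable precision is logarithmic in the sampling frequency, its constant is determined by the entropy bound, and regular noise costs a factor of two.

The results concern scalar processes and sub-polynomial horizons. The lower bounds use factors whose range diverges slowly, as (A4) permits. The tuning was chosen for the asymptotic theory, and we make no claim about finite samples. Several dimensions and polynomial horizons remain open.

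## 6 Proof

By (AT), $\log n\ll K$, and $K^C\eta^c\to0$ for all $C,c>0$. We repeatedly use the following consequence of Pinsker's inequality and the entropy bound for shifts of Wiener measure (Lehec, 2013).

**(G)** If $u$ is adapted, the laws of $w+\int_0^\cdot u\,dt$ and $w$ on $[0,T]$ differ in total variation by at most $\frac12(\mathbf E\int_0^Tu^2dt)^{1/2}$.

### 6.1 The transform

Green's formula for convex functions of harmonic extensions is a standard tool for weighted inequalities (Fefferman et al., 1991; Petermichl and Wittwer, 2002). The proof of part 3 is in the spirit of local entropy averages (Hochman and Shmerkin, 2012).

*Proof of Theorem 1.* The function $M(t,y):=(P_y*v)(t)$ is positive, harmonic and periodic in $t$. Integrals in $t$ are over $[0,\eta)$.

**Part 1.** We have $A[v]=2\int_{y_0}^\eta P_y*\partial_t\log M\,dy$ and $|\partial_t\log M|\le1/y$. This bounds $A$, and $\|P_y'\|_1\le1/y$ bounds $\dot A$. The two identities follow from $\int\partial_t\log M\,dt=0$ and $\int M\,\partial_t\log M\,dt=0$.

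**Part 2.** Let $\phi$ be bounded, $\tilde M:=P_y*(\phi v)$ and $H:=\tilde M/M$. Since $M$ and $\tilde M$ are harmonic,
$$
(\partial_t^2+\partial_y^2)(M\log M)=\frac{|\nabla M|^2}M,\qquad(\partial_t^2+\partial_y^2)(H^2M)=2M|\nabla H|^2 .
$$
Integrate in $t$. For a convex $f$ with a finite limit at infinity, $\int_0^\infty yf''dy=f(0+)-f(\infty)$. Hence
$$
\int_0^\infty\!\!\int y\frac{|\nabla M|^2}{M}\,dt\,dy=\mathrm{Ent}[v],\qquad
\int_0^\infty\!\!\int yM|\nabla H|^2dt\,dy\le\frac12\int\phi^2v\,dt.\tag{1}
$$
Put $\Xi(y):=\int\tilde M\,\partial_t\log M\,dt$. Then $\Xi(\infty)=0$ and $\int A[v]\phi v\,dt=2\int_{y_0}^\eta\Xi\,dy$. Integration by parts in $t$ gives
$$
\Xi'(y)=\int\frac{\partial_y\tilde M\,\partial_tM-\partial_t\tilde M\,\partial_yM}{M}\,dt
=\int(\partial_yH\,\partial_tM-\partial_tH\,\partial_yM)\,dt .
$$
By the Cauchy–Schwarz inequality and (1),
$$
\Big|\int A[v]\phi v\,dt\Big|\le2\int_0^\infty y|\Xi'|\,dy
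\le2\int_0^\infty\!\!\int y|\nabla H||\nabla M|\,dt\,dy
\le\Big(2\,\mathrm{Ent}[v]\int\phi^2v\,dt\Big)^{1/2}.
$$
Now take $\phi=A[v]$.

**Part 3.** Consider any sequence of admissible functions along which $L\to\infty$. Define probability measures on $[0,\eta)\times[y_0,\eta]$ and on $\mathbf R$ by
$$
\mathbb Q(dt,dy):=\frac{M(t,y)}{LQ[v]}\,dt\,\frac{dy}y,\qquad
\mu_{t,y}(du):=\frac{P_1(u)\,v(t+yu)}{M(t,y)}\,du .
$$
Write $\{s\}$ for $s$ modulo $\eta$. Periodicity and Fubini's theorem give $B[v]=2LQ[v]\int\vartheta\,d\mathbb Q$, where
$$
\vartheta(t,y):=\iint\frac{P_1'(u)}{P_1(u)}\,1\big(\{t+yu'\}>\{t+yu\}\big)\,\mu_{t,y}(du)\,\mu_{t,y}(du')\in[-1,1].
$$

We first show that $\mu_{t,y}$ tends weakly to the Cauchy law in $\mathbb Q$-probability. For a probability measure $\mu$ on the compact space $\mathbf R\cup\{\infty\}$, set
$$
H_\mu(x,z):=\int\frac{z(1+u^2)}{(u-x)^2+z^2}\,\mu(du),\qquad
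\Psi(\mu):=\int_1^2\!\!\int_0^1\frac{|\nabla H_\mu|^2}{H_\mu}\,dx\,dz .
$$
The functional $\Psi$ is weakly continuous. If $\Psi(\mu)=0$, the harmonic function $H_\mu$ is identically $H_\mu(0,1)=1$. Then $\mu$ is the Cauchy law, by uniqueness in the Herglotz representation. Moreover
$$
H_{\mu_{t,y}}(x,z)=\frac{M(t+yx,yz)}{M(t,y)} ,
$$
so (1) yields
$$
\int\Psi(\mu_{t,y})\,d\mathbb Q\le\frac{\mathrm{Ent}[v]}{LQ[v]}\le\frac\kappa L\to0 .
$$
Compactness proves the claim.

Next, $\mathrm{Ent}[M(\cdot,y)]\le\kappa Q[v]$ by Jensen's inequality. Given $y$, a set of times of length $\theta\eta$, with $\theta<1$, therefore has $\mathbb Q$-probability at most $(\kappa+\log2)/\log(1/\theta)$. As $\log(\eta/y)$ is uniform on $[0,L]$, it follows that $\mathrm{dist}(t,\eta\mathbf Z)/y\to\infty$ in $\mathbb Q$-probability. Thus the reduction modulo $\eta$ disappears in the limit, and
$$
\vartheta\to\int P_1'(u)\int_u^\infty P_1(u')\,du'\,du=\int P_1^2\,du=\frac1{2\pi}
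$$
in $\mathbb Q$-probability. Bounded convergence completes the proof. ∎

### 6.2 Expansion of the statistics

We write $F=\mathcal O(x)$ if, for some $C$, we have $|F|\le K^Cx$ outside an event whose probability is $O(n^{-r})$ for every $r$. Such bounds are uniform in all indices and parameters, and we combine only polynomially many of them. Every variable whose expectation is taken below has a fourth moment bounded by a power of $n$. Its $\mathcal O$-bound therefore also holds in $L^2$.

**Lemma 1.** *Let $K^{-2}\le v\le K^2$ and $0\le\epsilon\le1$. On each bin, let $u$ be constant and equal to the bin average of $v$ times a factor in $[e^{-\epsilon},e^\epsilon]$. If $s,s'$ lie in the same bin, then*
$$
|A[u](s')-A[v](s)|+|\dot A[u](s')-\dot A[v](s)|\le K^C(\epsilon+\eta).
$$

*Proof.* Let $y\in[y_0,\eta]$. Over a bin, $P_y$ varies by a factor of at most $e^{1/\rho}$. Thus
$$
P_y*(u1_E)=(1+O(\epsilon+\eta))\,P_y*(v1_E)
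$$
for every union $E$ of bins. A single bin contributes a fraction at most $K^C\eta$ of $P_y*u$ or $P_y*v$. Finally, $\|P_y'\|_1\le1/y$ and $\|P_y'(\cdot+s-s')-P_y'\|_1\le C\eta/y$. Insert these bounds in the definitions. ∎

Let $\Phi$ be the inverse of $x\mapsto\int_0^xdu/a(u)$, and let $Z:=\Phi^{-1}(X)$. The first three derivatives of $\Phi$ are bounded, $\Phi'=a\circ\Phi$, and $2\Phi''/\Phi'=(\gamma'a)\circ\Phi$. By Itô's formula,
$$
dZ_t=\beta_t\,dt+\sigma_t\,dw_t,\qquad\beta_t:=\frac{b(t,X_t)}{a(X_t)}-\frac12\sigma_t^2a'(X_t).
$$
For window $k$, put
$$
v_k:=a(X_{s_k})^2\sigma^2_{s_k+\cdot},\qquad
\zeta_k:=\int_0^\eta A[v_k](s)\,dZ_{s_k+s},
$$
$$
r_k:=U_k-a(X_{s_k})\zeta_k-\gamma'(X_{s_k})B[v_k].
$$
The function $A[v_k]=A[\sigma^2_{s_k+\cdot}]$ is deterministic. Given $X_{s_k}=x$, let $P^0$ be the law on window $k$ obtained by setting $\beta=0$.

**Lemma 2.** *Under $P^0$, uniformly in $x$,*
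$$
|\mathbf E^0r_k|\le K^C\eta^{3/2},\qquad\|r_k\|_2\le K^C\eta .
$$
*Moreover, $\hat X_k=x+\mathcal O(\Delta^{1/2})$, and $F[\hat v_k]=F[v_k]+\mathcal O(\eta^{3/2})$ for $F=B,R$.*

*Proof.* Drop $k$ and move the window to $[0,\eta)$. Then $X_t=\Phi(Z_0+G_t)$, where $G_t:=\int_0^t\sigma\,dw$. Let $J_j$ denote bin $j$, and let $G(J_j)$ be the increment of $G$ over it. At observation times, $G_t-G_s=\mathcal O(|t-s|^{1/2})$.

Each local mean of $\Lambda^{1/2}\varepsilon$ is $\mathcal O(\eta\Delta^{1/2})$. Indeed, if $\Lambda>0$, then $p\ge h^{-1/2}$ and $1/p\le\Delta/\rho^2$. It suffices to truncate the noise at $p^{1/2}$ and apply Bernstein's inequality. The assertion on $\hat X$ follows.

*Step 1: the variance estimates.* Let $G^{(i)}$ and $\varepsilon^{(i)}$ be the analogues of $\bar Y_{i+p}-\bar Y_i$ for $G$ and $\Lambda^{1/2}\varepsilon$. Let $\sum^*$ denote the normalised sum in the definition of $\hat v_j$.

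The mean of $\sum^*(G^{(i)})^2$ is $D^{-1}$ times a weighted integral of $\sigma^2$ over $J_j$. The weight lies in $[0,1]$ and equals one except within $2\Delta$ of the ends. The variance is at most $CK^2/\rho$, because terms $2p$ apart are independent. Gaussian quadratic forms have exponential tails, so
$$
\textstyle\sum^*(G^{(i)})^2=\bar\sigma_j^2+\mathcal O(\eta^{1/2}),
$$
where $\bar\sigma_j^2$ is the bin average of $\sigma^2$.

Let $\hat v_j(z)$ be the value of $\hat v_j$ when $Z_{jD}$ is replaced by $z$. Uniformly in $z$, Taylor's formula gives
$$
\bar Y_{i+p}-\bar Y_i=\Phi'(z)G^{(i)}+\varepsilon^{(i)}+\mathcal O((D\Delta)^{1/2}),
$$
$$
\partial_z(\bar Y_{i+p}-\bar Y_i)=\Phi''(z)G^{(i)}+\mathcal O((D\Delta)^{1/2}).
$$
Consequently
$$
\hat v_j(z)=\textstyle\sum^*(\Phi'(z)G^{(i)}+\varepsilon^{(i)})^2+\mathcal O(D^{1/2})=\Phi'(z)^2\bar\sigma_j^2\,(1+\mathcal O(\eta^{1/2})),\tag{2}
$$
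$$
\partial_z\log\hat v_j(z)=2\Phi''(z)/\Phi'(z)+\mathcal O(\eta^{1/2}).\tag{3}
$$
Since $Z_{jD}=Z_0+\mathcal O(\eta^{1/2})$, Lemma 1 proves the assertions on $B$ and $R$. It also gives
$$
u_j:=A[\hat v](jD)-A[v](jD)=\mathcal O(\eta^{1/2}).
$$
We split $U=\sum_jA[v](jD)\hat\delta_j+\sum_ju_j\hat\delta_j$.

*Step 2: the first sum.* We have $\hat\delta_j=\int\omega_j\,dX+\varepsilon_j'$, where $\varepsilon'_j$ is a difference of two local means of the noise. The deterministic weight $\omega_j\in[0,1]$ is supported on $J_j$ and equals one except within $\Delta$ of its ends. The function $\tilde A:=\sum_jA[v](jD)\omega_j$ therefore satisfies
$$
\int_0^\eta(\tilde A-A[v])^2dt\le K^C\eta^2 .
$$
By Itô's formula, the first sum minus $a(x)\zeta$ equals
$$
\int\big(\tilde A\,\Phi'(Z)-A[v]\,a(x)\big)dG+\sum_jA[v](jD)\varepsilon_j'+\frac12\int\tilde A\,\Phi''(Z)\,\sigma^2dt .
$$
The first two terms are centred and have $L^2$-norm at most $K^C\eta$. The third has $L^2$-norm at most $K^C\eta^{3/2}$, because $\int A[v]\sigma^2dt=0$.

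*Step 3: reflection of one bin.* Put $\delta_j:=\Phi'(Z_{jD})\int\omega_j\,dG+\varepsilon_j'$. Then $\hat\delta_j-\delta_j=\mathcal O(D)$, so replacing $\hat\delta_j$ by $\delta_j$ changes the second sum by $\mathcal O(\eta^{3/2})$. Also
$$
\delta_j=a(x)G(J_j)+\mathcal O((\eta D)^{1/2}).\tag{4}
$$

Let $\mathsf f_j$ change the sign of $dw$ and of the noise on $J_j$. By (A3) these maps preserve $P^0$. As in the calculus of Bernoulli functionals (Privault, 2008), the operators
$$
\mathsf d_jF:=\tfrac12(F-F\circ\mathsf f_j)
$$
are commuting orthogonal projections with centred range. We have $\delta_j\circ\mathsf f_j=-\delta_j$, and $\mathsf d_l\delta_j=\mathcal O(D)$ for $l\ne j$.

The map $\mathsf f_j$ does not affect earlier bins. On $J_j$ it preserves the sum of squares in (2). On later bins it shifts $Z$ by $-2G(J_j)$. Hence, by (3),
$$
\phi_j:=\log\hat v-\log(\hat v\circ\mathsf f_j)
=2\gamma'(x)a(x)G(J_j)1_{[jD,\eta)}+\mathcal O((\eta D)^{1/2})+\mathcal O(D^{1/2})1_{J_j}.
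$$
Moreover,
$$
\log\frac{P_y*\hat v}{P_y*(\hat ve^{-\phi_j})}=\frac{P_y*(\hat v\phi_j)}{P_y*\hat v}+O(\|\phi_j\|_\infty^2),
$$
and $J_j$ carries a fraction $\mathcal O(\eta)$ of $P_y*\hat v$. With Lemma 1, this gives
$$
\mathsf d_lu_j=\mathcal O(D^{1/2})\ \text{ for all }l,\qquad
\mathsf d_ju_j=\gamma'(x)a(x)G(J_j)\dot A[v](jD)+\mathcal O((\eta D)^{1/2}).\tag{5}
$$

*Step 4: the second sum.* Let $F_j:=u_j\delta_j$. Then $F_j=\mathsf d_jF_j+\delta_j\,\mathsf d_ju_j$. We have $\|F_j\|_2\le K^C(\eta D)^{1/2}$, and for $l\neq j$,
$$
|\mathbf E^0[\mathsf d_jF_j\cdot\mathsf d_lF_l]|
=|\mathbf E^0[\mathsf d_j\mathsf d_lF_j\cdot\mathsf d_l\mathsf d_jF_l]|
\le\|\mathsf d_lF_j\|_2\,\|\mathsf d_jF_l\|_2\le K^CD^2 .
$$
There are $\eta/D$ bins. Thus $\sum_j\mathsf d_jF_j$ is centred, with $L^2$-norm at most $K^C\eta$. By (4) and (5),
$$
\sum_j\delta_j\,\mathsf d_ju_j=\gamma'(x)a(x)^2\sum_jG(J_j)^2\dot A[v](jD)+\mathcal O(\eta^{3/2}).
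$$
This is $\mathcal O(\eta)$, and by Lemma 1 its mean is $\gamma'(x)B[v]+O(K^C\eta^{3/2})$. Together with Step 2, this proves the bounds on $r_k$. ∎

**Lemma 3.** *Assume (AT) and (A1)–(A4). Let $\psi$ be bounded, Lipschitz and vector-valued, and put $\psi_k:=\psi(X_{s_k})$. Uniformly in $(\gamma,b,\sigma)$,*
$$
\sum_k\psi(\hat X_k)U_k=\sum_k\psi_k\big\{\gamma'(X_{s_k})B[v_k]+a(X_{s_k})\zeta_k\big\}+O_P(K^C\eta^{1/3}),\tag{6}
$$
$$
\sum_k\psi(\hat X_k)^{\otimes2}F[\hat v_k]=\sum_k\psi_k^{\otimes2}F[v_k]+O_P(K^C\eta^{1/2}),\qquad F=B,R,\tag{7}
$$
$$
\sum_k\psi_kQ[v_k]=\int_0^T\psi(X_t)\,d[X]_t+O_P(K^C\eta^{1/2}).\tag{8}
$$
*After a change of law which is $o(1)$ in total variation, the variables $a(X_{s_k})\zeta_k$ are independent $N(0,R[v_k])$ conditionally on the whole sequence $(X_{s_l})_l$.*

*Proof.* Itô's formula for $(1+X_t^2)^{1/2}$, together with (A2), shows that $\sup_{t\le T}|X_t|\le K^3$ with probability tending to one. It also shows that each moment of this supremum is at most $K^C$. Then (8) is the usual estimate for Riemann sums.

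Let $\mathcal F_k$ be the past before window $k$, and suppose $|X_{s_k}|\le K^3$. On this window,
$$
\int\beta^2\sigma^{-2}dt\le K^C\eta\,(1+\sup G^2).
$$
The Girsanov density $\mathcal D$ of the true conditional law with respect to $P^0$ therefore satisfies $\|\mathcal D\|_4\le C$ and $\|\mathcal D-1\|_2\le K^C\eta^{1/2}$. Hence the $\mathcal O$-bounds of Lemma 2 persist, which gives (7). Hölder's inequality gives
$$
|\mathbf E[r_k|\mathcal F_k]|+\mathbf E[|r_k|^{3/2}|\mathcal F_k]\le K^C\eta^{3/2}.
$$
There are at most $T/\eta$ windows. Burkholder's inequality in $L^{3/2}$ therefore yields $\sum_k\psi_kr_k=O_P(K^C\eta^{1/3})$. Replacing $\psi_k$ by $\psi(\hat X_k)$ in $\sum_k\psi_kU_k$ costs $O_P(K^C(\Delta/\eta)^{1/2})$, which is smaller. This proves (6).

On window $k$, replace $\beta_t$ by
$$
\beta_t^*:=\frac{b(s_k,X_{s_k})}{a(X_{s_k})}-\frac12\sigma_t^2a'(X_{s_k}).
$$
Since $\mathbf E\int_0^T(\beta-\beta^*)^2\sigma^{-2}dt\le K^C\eta$, the change of law is $o(1)$ by (G).

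In the modified model, $(X_{s_l})_l$ is a function of the integrals $\int\sigma\,dw$ over the windows. By Theorem 1(1), the drift does not contribute to $\zeta_k$, so $\zeta_k=\int A[v_k]\sigma\,dw$. By the same result, $\zeta_k$ is orthogonal to all those integrals. These variables are jointly Gaussian, so orthogonality implies independence. ∎

*Proof of Theorem 2.* By Theorem 1(2) and Lemma 3, the term in $\zeta_k$ in (6) has conditional variance at most $C\sum_kQ[v_k]$. After multiplication by $\pi/L$, it is $o_P(1+[X]_T)$. Theorem 1(3), together with (8) applied to $\psi\gamma'$, identifies the other term.

For fixed $T,\gamma,b,\sigma$, (7) and Theorem 1(2) give $\hat R=O_P(1)$, while $\pi\hat U/L$ converges in probability to $\int_0^T(g'\gamma')(X_t)\,d[X]_t$. This proves the last assertion. ∎

*Proof of Theorem 3.* Let $B^*$ and $R^*$ be $\hat B$ and $\hat R$ with $(X_{s_k},v_k)$ in place of $(\hat X_k,\hat v_k)$. Both are at least $e_n^2I_m$ for large $n$. By Lemma 3,
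$$
\hat B-B^*=o_P(e_n^2),\qquad\hat R-R^*=o_P(e_n^2),\qquad
\hat U=B^*\alpha+(R^*)^{1/2}\mathbf N+o_P(e_n).\tag{9}
$$
Up to a vanishing change of law, $\mathbf N$ is standard normal and independent of $(B^*,R^*)$. Hence $\mathcal W_n(\alpha)=|\mathbf N|^2+o_P(1)$. ∎

*Proof of Theorem 4.* Theorem 1 and (8) give
$$
R^*\le(1+o(1))\frac{2\pi\kappa}LB^*,\qquad\Gamma_n\le(1+o_P(1))\frac\pi LB^* .
$$
Therefore
$$
B^*(R^*)^{-1}B^*\ge(1-o(1))\frac{L}{2\pi\kappa}B^*\ge(1-o_P(1))\,\mathcal I_n.\tag{10}
$$
By (9), the same argument applies to $\hat B$ and $\hat R$. Thus
$$
|\mathcal I_n^{1/2}(\hat\alpha_n-\alpha)|^2\le(1+o_P(1))\,\mathcal W_n(\alpha),
$$
and part 1 follows from Theorem 3. Again by (9),
$$
\mathcal W_n(0)^{1/2}=(1+o_P(1))\,\big|(R^*)^{-1/2}B^*\alpha_n+\mathbf N\big|+o_P(1).
$$
Condition on $(B^*,R^*)$, and use (10) and the monotonicity of $\Pi$. This proves part 2. ∎

### 6.3 Lower bounds

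Fix $0<V_1<V<\sqrt{2\kappa}$. Let $\tau:=h^\nu/\rho$ and $L':=\log(1/\tau)$, so that $L'\sim L$. Let $(\xi_j)$ be a centred stationary Gaussian sequence, independent of $w$ and the noise, with
$$
\mathbf E[\xi_0\xi_j]=\frac{V^2}{L'}\int_\tau^1e^{-u|j|}\frac{du}u .
$$
Our prior for the volatility factor is
$$
\sigma_t^2:=\exp(\xi(t)-V^2/2),\qquad \xi(t):=\xi_{\lfloor t/\tau\rfloor}.
$$
Then $\mathbf E\sigma_t^2=1$, each moment of $\sigma_t$ is bounded, and
$$
\mathbf E[\xi(s)\xi(t)]=\frac{V^2}{L'}\Big(\log^+\frac1{|s-t|\vee\tau}+O(1)\Big).\tag{11}
$$

**Lemma 4.** *The prior probability of $\mathcal S_n(\kappa)$ tends to one.*

*Proof.* The range condition follows from $\sup_{t\le T}|\xi(t)|=O_P(\sqrt{L'})=o_P(\log K)$.

Let $I$ be an interval of length at least $1/(2\rho)$. Write $\langle\cdot\rangle$ for the average over $I$, and put $\xi^I:=\xi-\langle\xi\rangle$. By (11), the covariance of $\xi^I$ is
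$$
r_I(s,t)=\frac{V^2}{L'}\Big(\log^+\frac{|I|\wedge1}{|s-t|\vee\tau}+O(1)\Big).
$$
In particular $r_I(t,t)\to V^2$ uniformly, and the covariance operator on $L^2(I,dt/|I|)$ has norm at most $C/L'$. Let $f$ be Lipschitz and $\epsilon>0$. Gaussian concentration gives, for large $n$,
$$
P\big(|\langle f(\xi^I)\rangle-\mathbf Ef(\xi_0)|>\epsilon\big)\le2e^{-c(f,\epsilon)L'}.\tag{12}
$$

For $N:=\lfloor cL'\rfloor$ with $c$ small, we have $\sup_{s\in I}\langle e^{4N|r_I(s,\cdot)|}\rangle\le C$. Integrating one variable at a time with Hölder's inequality, we obtain
$$
\mathbf E\langle e^{2\xi^I}\rangle^N
\le C^N|I|^{-N}\int_{I^N}\prod_{i<j}e^{4|r_I(t_i,t_j)|}\,dt\le C_1^N .
$$
Hence $P(\langle e^{2\xi^I}\rangle>eC_1)\le e^{-N}$. By truncation, (12) therefore extends to $f(x)=e^x$ and $f(x)=xe^x$.

Only $e^{o(L')}$ subintervals of $[0,T]$ have endpoints in $\rho^{-2}\mathbf Z$. Uniformly over those of length at least $1/(2\rho)$,
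$$
\frac{\mathrm{Ent}_I[\sigma^2]}{Q_I[\sigma^2]}
=\frac{\langle\xi^Ie^{\xi^I}\rangle}{\langle e^{\xi^I}\rangle}-\log\langle e^{\xi^I}\rangle
\overset{P}{\to}\frac{V^2}2<\kappa .
$$
For an arbitrary interval of length at least $1/\rho$, rounding the endpoints changes this ratio by at most $K^C/\rho$. ∎

We now freeze the state in the diffusion coefficient:
$$
dX_t^\circ=b(t,X_t^\circ)\,dt+\sigma_t\,a(X^\circ_{\tau\lfloor t/\tau\rfloor})\,dw_t,\qquad X_0^\circ=x_0 .
$$
Put
$$
Y^\circ_{ih}:=X^\circ_{ih}+\Lambda_\circ^{1/2}\varepsilon_{ih},\qquad
\Gamma^\circ:=\int_0^Tg'(X^\circ_t)^{\otimes2}d[X^\circ]_t .
$$
If $\Lambda>0$, we take $\Lambda_\circ=\Lambda$. If $\Lambda=0$, we take $\Lambda_\circ=n^{-20}$ and Gaussian noise, and we omit the uninformative observation at time zero.

**Lemma 5.** *Uniformly over $\alpha\in\Theta$ and $K^{-1}\le\sigma^2\le K$, the two models can be coupled so that $P(Y\ne Y^\circ)\to0$ and $\Gamma_n-\Gamma^\circ\to0$ in probability.*

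*Proof.* We use a coupling with feedback, as in Hairer et al. (2011). Let $\tilde X$ solve the true equation with the additional drift $\lambda_t(X_t^\circ-\tilde X_t)$, driven by the same $w$ as $X^\circ$. Here
$$
\lambda_t:=\begin{cases}h^{-1/2},&\Lambda>0,\\ (ih-t+\Lambda_\circ)^{-1}\ \text{ for }t\in((i-1)h,ih],&\Lambda=0.\end{cases}
$$
Since $\lambda_t\gg K$, Itô's formula shows that $f(t):=\mathbf E|\tilde X_t-X_t^\circ|^2$ satisfies
$$
f'\le-\tfrac32\lambda f+K^C\tau .
$$
The function $1/\lambda$ has derivative at least $-1$ and jumps only upwards. Comparison gives $f(t)\le2K^C\tau/\lambda_t$. In both cases,
$$
K\int_0^T\lambda_t^2f(t)\,dt+\Lambda_\circ^{-1}\sum_if(ih)\le K^C/\rho\to0 .
$$
By (G), the first term controls the total variation distance between $\tilde X$ and $X$. By finite Fisher information, the second controls the expected squared Hellinger distance between the noisy samples of $\tilde X$ and $X^\circ$, given both paths. The two integrals defining $\Gamma$ differ by at most $K^C\tau^{1/2}$ in $L^1$. This proves the lemma when the true process is observed with noise variance $\Lambda_\circ$.

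It remains to remove the artificial noise when $\Lambda=0$. Put
$$
X_i':=\Phi(Z_{ih}+n^{-3}\mathbf n_i),
$$
where the $\mathbf n_i$ are independent standard normal variables. Given these variables, add their scaled piecewise linear interpolation to $Z$ and apply (G). The required drift has expected energy at most $K^Cn^{-6}h^{-2}\to0$. Thus $(X_i')_i$ and $(X_{ih})_i$ are at total variation distance $o(1)$.

Given $Z$, the $X_i'$ are independent, and their densities have derivatives of $L^1$-norm at most $Cn^3$. Adding noise with standard deviation $n^{-10}$ changes their joint law by at most $Cn^{-6}$. By the triangle inequality, adding this noise also changes the law of $(X_{ih})_i$ by $o(1)$.

Finally, with or without the artificial noise,
$$
\Gamma_n=\sum_i\big(g(Y_{(i+1)h})-g(Y_{ih})\big)^{\otimes2}+o_P(1).
$$
The assertion on $\Gamma_n$ is therefore preserved. ∎

From now on $\sigma$ is drawn from the prior. We reveal to the statistician the whole path $X^\circ$ and the variables
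$$
\ell_j:=\xi_j+\alpha^Tg_j,\qquad g_j:=g(X^\circ_{j\tau}),\qquad0\le j\tau<T .
$$
Given the past and $\ell_j$, the law of $X^\circ$ on $[j\tau,(j+1)\tau]$ does not depend on $\alpha$. Since $\xi$ is independent of $w$, multiplication of the successive conditional densities shows that the likelihood is proportional to
$$
\exp\Big(-\frac12(\ell-\mathbf G\alpha)^T\Sigma^{-1}(\ell-\mathbf G\alpha)\Big).\tag{13}
$$
Here $\Sigma$ is the covariance matrix of the $\xi_j$, and $\mathbf G$ has rows $g_j^T$. The sample $Y^\circ$ is a randomisation of these data. Put $J:=\mathbf G^T\Sigma^{-1}\mathbf G$.

**Lemma 6.** *Uniformly in $\alpha\in\Theta$, we have $\mathbf E\,\mathrm{tr}\,\Gamma^\circ\le CT$ and*
$$
J\le\frac{L'^2}{\pi^2V^2}\,\Gamma^\circ+L'W_nI_m,\qquad W_n\ge0,\quad\mathbf EW_n\le CT .
$$
*Moreover, $\lambda_{\min}(\Gamma^\circ)/T$ is bounded away from zero in probability.*

*In the setting of Theorem 6, if $\alpha\to0$, then $\Gamma^\circ/T$ converges in probability to the positive definite matrix $\Gamma_\infty:=\int(g')^{\otimes2}d\mu_0$. Here $\mu_0$ is the invariant law of $dX=b(X)dt+dw$.*

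*Proof.* By (R3) and the moment bounds on $\sigma_t$, we have $\sup_{t\le T}\mathbf E|X_t^\circ|^4\le C$. The bound on $\mathbf E\,\mathrm{tr}\,\Gamma^\circ$ is immediate.

Normalise the spectral density $f$ of $\xi$ by $\mathbf E\xi_0^2=(2\pi)^{-1}\int_{-\pi}^\pi f$. Then
$$
f(\theta)\ge\frac{V^2}{L'}\int_\tau^1\frac{2\,du}{u^2+\theta^2},
\qquad\text{and hence}\qquad
\frac1{f(\theta)}\le\frac{L'}{\pi V^2}\big(|\theta|+C\theta^2+C\tau\big).
$$
Extend $(g_j)$ to $\mathbf Z$ by letting it decrease linearly to zero over one unit of time at each end. By the Cauchy–Schwarz inequality,
$$
u^TJu\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_ju^Tg_je^{\mathrm ij\theta}\Big|^2\frac{d\theta}{f(\theta)} .
$$
Now use the identity $|\theta|-\theta^2/(2\pi)=\pi^{-1}\sum_{l\ge1}l^{-2}|e^{\mathrm il\theta}-1|^2$. With $S_l:=\sum_j(g_{j+l}-g_j)^{\otimes2}$, Parseval's identity gives
$$
J\le\frac{L'}{\pi V^2}\Big(\frac1\pi\sum_{l\ge1}\frac{S_l}{l^2}+CS_1+CT\,I_m\Big).
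$$
For $l\tau\le1$, the matrix $S_l/l$ is an average of $l$ realised covariations with step $l\tau$, up to boundary terms of $L^1$-norm at most $Cl\tau$. Itô's formula therefore gives
$$
\mathbf E\|S_l/l-\Gamma^\circ\|\le CT(l\tau)^{1/2}.
$$
For $l\tau>1$ we use $\|S_l\|\le CT/\tau$. Since $\sum_{l\le1/\tau}l^{-1}=L'+O(1)$, summation proves the bound on $J$.

Consider $X^\circ$ on any sequence of intervals of fixed length. The shifted paths are tight, by the fourth moment bounds. By (11), $\int_t^{t+s}\sigma_u^2du\to s$ in $L^2$ for each $s$, uniformly in $t$. Along a subsequence on which $\alpha$ converges, every weak limit is thus a continuous semimartingale $\bar X$ with $d[\bar X]=a(\bar X)^2dt$. The contribution of the interval to $\Gamma^\circ$ converges jointly to $\int g'(\bar X)^{\otimes2}d[\bar X]$. This matrix is almost surely positive definite, by (R1) and the occupation formula.

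For each $\epsilon>0$ there is therefore $c_\epsilon>0$ with the following property for large $n$. Each unit interval contributes at least $c_\epsilon I_m$ to $\Gamma^\circ$, with probability at least $1-\epsilon$. By Markov's inequality,
$$
\Gamma^\circ\ge\tfrac12c_\epsilon\lfloor T\rfloor I_m
$$
with probability at least $1-2\epsilon$.

In the last case of the lemma, every limit $\bar X$ solves $d\bar X=b(\bar X)dt+dw$, with initial fourth moment at most $C$. This diffusion is ergodic by (R3). As $s\to\infty$, its time average of $(g')^{\otimes2}$ over $[0,s]$ tends to $\Gamma_\infty$ in $L^1$, uniformly over such initial laws. Split $[0,T]$ into intervals of length $s$ and use uniform integrability. Letting $n\to\infty$ and then $s\to\infty$ completes the proof. ∎

*Proof of Theorem 5.* Let $\alpha$ be uniform on a ball $\Theta_0\subset\Theta$, independently of $\xi$, $w$ and the noise. Put
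$$
\bar J:=\frac{L^2}{\pi^2V_1^2}\,\Gamma^\circ .
$$
By Lemma 6, the observable event $\mathcal G:=\{J\le\bar J\}$ has probability tending to one. On $\mathcal G$, reveal one further observation,
$$
O:=(\bar J-J)\alpha+(\bar J-J)^{1/2}\mathbf N',
$$
where $\mathbf N'$ is an independent standard normal vector. By (13), the likelihood on $\mathcal G$ is proportional to
$$
\exp\big(\alpha^TS-\tfrac12\alpha^T\bar J\alpha\big),\qquad S:=\mathbf G^T\Sigma^{-1}\ell+O.\tag{14}
$$
The posterior is thus $N(\bar J^{-1}S,\bar J^{-1})$ conditioned on $\Theta_0$.

Write $\Sigma^{-1}=\mathsf C^T\mathsf C$ with $\mathsf C$ lower triangular. Then
$$
\mathbf G^T\Sigma^{-1}\xi=\sum_j(\mathsf C\mathbf G)_j^T(\mathsf C\xi)_j
$$
is a sum of predictable vectors times standard normal innovations. Its second moment is $\mathbf E\,\mathrm{tr}J\le CL^2T$. Therefore $S-\bar J\alpha=O_P(L\sqrt T)$.

By Lemma 6, $\bar J^{-1}S-\alpha\to0$ and $\bar J^{-1}\to0$ in probability. Conditioning on $\Theta_0$ thus changes the Gaussian posterior by $o_P(1)$ in total variation. Anderson's inequality now shows that every estimator satisfies
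$$
P\big(|\bar J^{1/2}(\tilde\alpha_n-\alpha)|^2\le r\big)\le P(\chi_m^2\le r)+o(1).
$$

By Lemmas 4 and 5, this bound transfers to the original model, with the prior restricted to $\mathcal S_n(\kappa)$. Under that coupling, Lemma 6 gives
$$
\bar J^{-1/2}\,\mathcal I_n\,\bar J^{-1/2}\overset P\to\frac{V_1^2}{2\kappa}I_m .
$$
An infimum does not exceed a prior average. The upper limit in the theorem is therefore at most $P(\chi_m^2\le2\kappa r/V_1^2)$. Let $V_1^2\uparrow2\kappa$. ∎

*Proof of Theorem 6.* Repeat the preceding construction with the deterministic matrix
$$
\bar J:=\frac{L^2T}{\pi^2V_1^2}\,\Gamma_\infty
$$
and the parameters $\alpha=\bar J^{-1/2}u$. By Lemma 6, $P_\alpha(\mathcal G)\to1$ uniformly for bounded $u$. Put $S':=\bar J^{-1/2}S$. Then (14) gives
$$
\mathbf E_0\big[1_{\mathcal G}\exp(u^TS'-|u|^2/2)\big]=P_\alpha(\mathcal G)\to1\qquad\text{for every }u.
$$
Hence $S'\overset{\mathcal L}{\to}N(0,I_m)$ under $\alpha=0$, and the enlarged experiments converge to the Gaussian shift $N(u,I_m)$. By Lemmas 4 and 5, the test $\varphi_n(Y^\circ)$ has asymptotic level at most $q$ in these experiments.

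Give $u$ the uniform law on the sphere $|u|^2=\lambda$. The averaged likelihood ratio is an increasing function of $|S'|$. By the Neyman–Pearson lemma, the average power is at most $\Pi(\lambda)+o(1)$. The same holds in the original model, by Lemma 5.

Under the joint prior, $\alpha^T\mathcal I_n\alpha\to\lambda V_1^2/(2\kappa)$ in probability. By Markov's inequality, this convergence is uniform on sets of pairs $(\alpha,\sigma)\in\Theta\times\mathcal S_n(\kappa)$ whose prior probability tends to one. Each such set contains a pair at which the power is at most $\Pi(\lambda)+o(1)$. A diagonal argument with $V_1^2\uparrow2\kappa$ completes the proof. ∎
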